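# MLP can provably beat VC-bounds on every input distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of multilayer perceptrons (MLP) are studied for an arbitrary, unknown input distribution, with the error summed over sample sizes up to $M$. The VC-dimension $d$ bounds this sum by about $d\ln M$. It is shown that, for MLP with a hard threshold first hidden layer of $w_1$ weights, the optimal sum grows as $\Theta(w_1)\ln M$, however large the later layers are. For ReLU networks with $w$ weights and given depth, the worst case coefficient of $\ln M$ is $\Theta\big(w+d/\ln(2Rd/w)\big)$, where $R\ge 1$ is the number of inputs seen per label. For sigmoidal networks too, a large enough constant $R$ reduces the coefficient to $O(w)$.

## 1 Introduction

The VC-dimension $d$ of an MLP can greatly exceed its number $w$ of weights. It reaches order $w\ln w$ for threshold units [6, 18], order $wL\ln(w/L)$ for ReLU networks of depth $L$ [4], and order $w^2$ for sigmoidal units [15]. Yet some samples of size $O(w)$ are already hard to shatter [20]. Kowalczyk and Ferrá [16] asked whether this matters for generalisation. They showed that it does for threshold units and inputs concentrated near a polynomial curve, where the learning curve scales with the number $w_1$ of first layer weights.

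Does anything of this survive for arbitrary distributions, or for other activations? At one prescribed sample size $m$ the answer is no, because some distribution forces an error of order $d/m$. We show that, when $d\gg w$, no distribution can do so at most sample sizes.

Let $\kappa$ be the best coefficient of $\ln M$ in the error summed over $m\le M$, in the worst case over distributions and targets. With $k$ units in the first hidden layer, the results are as follows. The two middle rows refer to the worst architecture of the given size.

| network | VC-dimension | $\kappa$ |
|---|---|---|
| threshold first layer | can be $w_1\ln k$ or more | $\Theta(w_1)$ |
| ReLU, depth $L$ | $\Theta(wL\ln w)$ | $\Theta\big(wL\ln w/\ln(L\ln w)\big)$ |
| ReLU, $U$ units | $\Theta(wU)$ | $\Theta(wU/\ln U)$ |
| ReLU or sigmoidal, enough unlabelled inputs per label | can be $w^2$ | $O(w)$ |

The first row extends the scaling found in [16] to all distributions. The learners are specially designed and are not computationally efficient. Some choice of learner is necessary: the worst consistent hypothesis has summed error of order $w_1\ln^2M$ already in the example of [16].

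The best earlier distribution-free bounds known to us are $O(d\ln M)$ from the one-inclusion algorithm [12] and, asymptotically, $O(w\ln^2M)$ from counting or compression [13, 21]. The order $w\ln M$ is classical if all inputs are shown in advance, or if the target is drawn from a known prior [11]. For sequential coding of a VC class under an unknown distribution, [23] gives $O(d\ln^2M)$ bits, which Lemma 1 improves to $O(d\ln M)$. Lower bounds for a fixed distribution are studied in [3, 7]. An unbounded gain from unlabelled data was shown for coordinate projections in [10].

## 2 Overview of the formalism

Let $H$ be a class of functions $X\to\{\pm1\}$. Inputs $x_1,x_2,\dots$ are drawn independently from an unknown $\mu$, and $y_i=t(x_i)$ for an unknown $t\in H$. Biases count as weights, $C$ denotes absolute constants, and $[m]=\{1,\dots,m\}$. All choices below are taken to be measurable; for the networks of Section 3 this follows from definable choice [9].

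### 2.1 Cumulative learning curves

Fix an integer $R\ge1$. A (randomised) *learner* predicts $y_m$ from $x_1,\dots,x_m$, the earlier labels, and the first $(R-1)m$ terms of an independent stream of unlabelled inputs. Thus $R=1$ is ordinary supervised learning. Let $\epsilon_m$ be its probability of error, and put

$$T(M)=\sum_{m\le M}\epsilon_m,\qquad \kappa_R(H)=\inf_{\text{learner}}\ \sup_{\mu,t}\ \limsup_{M\to\infty}\frac{T(M)}{\ln M}.$$

If $T(M)\le(\kappa+o(1))\ln M$, then $\epsilon_m\le A\kappa/m$ for all $m$ outside a set of upper logarithmic density at most $1/A$.

### 2.2 Networks of binary units

Consider a feedforward network of $k$ binary units. Unit $j$ applies a function from a class of VC-dimension at most $d_j\ge1$ to $x$ and the outputs of earlier units. The network output is $g(s)$, where $s\in\{\pm1\}^k$ lists the unit outputs and $g$ is an unknown member of a finite set $\mathcal G$. Let $D=\sum_jd_j$.

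**Theorem 1.** *There is a learner with $R=1$ such that, for all $\mu$, $t$ and $M\ge4\max_jd_j$,*

$$T(M)\le 4D\ln\frac{kM}{D}+\tfrac12\log_2|\mathcal G|.$$

The unit outputs are hidden, so mistake bounds for the separate units do not simply add. Code lengths do add, and we bound these first.

**Lemma 1.** *For a class of VC-dimension at most $d\ge1$ there are probability distributions $\pi_m$ on $\{\pm1\}$, depending only on $x_1,\dots,x_m,y_1,\dots,y_{m-1}$, such that for all $\mu$, $t$ and $M\ge4d$,*

$$\mathbf E\sum_{m\le M}\log_2\frac1{\pi_m(y_m)}\le 8d\ln\frac Md .$$

**Proof.** For a list $G$ of inputs and a set $\Lambda$ of labelled examples, let $N(G,\Lambda)$ count the dichotomies of $G$ realised by hypotheses consistent with $\Lambda$.

Fix $\Lambda$ and $n$ inputs, and let $P\subset\{\pm1\}^n$ be the set of these dichotomies. Let $e_i$ count the pairs in $P$ differing only in coordinate $i$. The one-inclusion lemma [12] states that $\sum_ie_i\le d|P|$. Deleting coordinate $i$ leaves $|P|-e_i$ dichotomies. Since $e_i\le|P|/2$,

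$$\log_2\frac{|P|}{|P|-e_i}\le\frac{2e_i}{|P|}.$$

Hence, if the $n$ inputs in $G\cup x$ are i.i.d. and independent of $\Lambda$, symmetry gives

$$\mathbf E\log_2\frac{N(G\cup x,\Lambda)}{N(G,\Lambda)}\le\min\Big(1,\frac{2d}{n}\Big).\tag{1}$$

Let $\Lambda_m$ consist of the examples $i<m$ with the same parity as $m$. Let $G_m$ consist of the other $\lfloor m/2\rfloor$ earlier inputs, without their labels. Define

$$\pi_m(y)=\frac{N(G_m,\Lambda_m\cup(x_m,y))}{N(G_m\cup x_m,\Lambda_m)},$$

and take $\pi_m$ uniform if the denominator vanishes. With $a_m=\log_2N(G_m,\Lambda_m)$,

$$\log_2\frac1{\pi_m(y_m)}=a_m-a_{m+2}+\log_2\frac{N(G_m\cup x_m,\Lambda_m)}{N(G_m,\Lambda_m)}+\log_2\frac{N(G_m\cup x_{m+1},\Lambda_{m+2})}{N(G_m,\Lambda_{m+2})}.$$

By (1), each of the last two terms has mean at most $\min(1,4d/(m+1))$. Also $a_1=0$, $a_2\le1$ and $a_m\ge0$. The expected sum is therefore at most

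$$1+2\int_1^{M+1}\min\Big(1,\frac{4d}{u}\Big)du\le8d\Big(1+\ln\frac{M+1}{4d}\Big)\le8d\ln\frac Md.\qquad\square$$

**Proof of Theorem 1.** Define a random model $Q$ for the labels. Draw $g$ uniformly from $\mathcal G$. At each step, draw the unit outputs in feedforward order, each from the rule of Lemma 1 applied to that unit's own history of inputs and outputs. Then output $g(s)$. The law of the first $m$ labels depends only on the first $m$ inputs.

In the target network, every unit receives i.i.d. inputs. The probability of the observed labels is at least that of the true $g$ together with the true unit outputs. So, by Lemma 1 and concavity,

$$\mathbf E\log_2\frac1{Q(y_1,\dots,y_M)}\le\log_2|\mathcal G|+8\sum_jd_j\ln\frac M{d_j}\le\log_2|\mathcal G|+8D\ln\frac{kM}D .$$

Let $Q_\pm$ be the conditional probabilities of the next label. Since $Q_+Q_-\le1/4$, the two numbers $\frac12\log_2(1/Q_\pm)$ have sum at least 1. The learner can thus randomise so that, for either label $y$, it errs with probability at most $\frac12\log_2(1/Q_y)$. Summing over $m$ completes the proof. $\square$

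### 2.3 Networks with continuous parameters

Let $H=\{\operatorname{sgn}f(\theta,\cdot):\theta\in\mathbf R^w\}$, with $\operatorname{sgn}0=-1$. For some $K\ge w$, assume:

- **(a)** Each $f(\cdot,x)$ is locally Lipschitz.
- **(b)** The set of functions $f(\theta,\cdot)$ is closed under positive scaling and adding constants.
- **(c)** For $j\le w$, any $x_1,\dots,x_j$ and almost every $c\in\mathbf R^j$, the set $\{\theta:f(\theta,x_i)=c_i,\ i\le j\}$ has at most $e^K$ path components.

Such component bounds are the standard route to the estimate $d=O(K)$ [2, 14].

**Theorem 2.** *Under (a)–(c), for every $R\ge1$ there is a learner such that, for all $\mu$, $t$ and $M$,*

$$T(M)\le\Big(2w+\frac{CK}{\ln(2RK/w)}\Big)\ln M+C(K+w\ln R).$$

The learner applies exponential weights [17] to a growing finite set of parameter vectors. The main task is to bound the cost of enlarging that set.

*Walls and pivots.* Attach to every input $x_i$, labelled or not, an independent $c_i$ uniform on $[1,2]$. Its *wall* is $W_i=\{\theta:|f(\theta,x_i)|=c_i\}$. Write $W_B=\bigcap_{i\in B}W_i$ and $W_\emptyset=\mathbf R^w$.

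A locally Lipschitz image of $\mathbf R^w$ in $\mathbf R^{w+1}$ is null, so almost surely no $w+1$ walls meet. A similar dimension count underlies the hard to shatter samples of [20]. By (c), almost surely each $W_B$ has at most $2^we^K$ path components.

Mark one point in each component, by a rule depending only on the unordered set $\{(x_i,c_i):i\in B\}$. A *pivot* $v$ is a set $B(v)$ together with a marked point $\theta_v$ of $W_{B(v)}$. For a set $\Lambda$ of labelled indices and a finite set $I$ of indices, put

$$\ell_\Lambda(\theta)=\#\{i\in\Lambda:y_if(\theta,x_i)<c_i\},\qquad Z(I,\Lambda)=\sum_{v:\,B(v)\subset I}e^{-\ell_\Lambda(\theta_v)}.$$

*Walks.* The next construction adapts Warren's argument [22]. Start with $\theta\in W_B$ and a finite *stopping set* of indices. Follow a fixed path in $W_B$ towards the marked point of the current component. On first touching a wall of the stopping set whose index is not in $B$, add that index to $B$ and repeat. Since $|B|\le w$, the walk ends at a pivot.

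Suppose the constraint $y_if\ge c_i$ holds at the start. It can fail at the end only if the walk touches $W_i$. It cannot fail if $i$ lies in the stopping set or in the initial $B$, because then $y_if=c_i$ from the first contact onwards.

By (b), some $\theta$ has $\ell_\Lambda(\theta)=0$. Walking from it with stopping set $\Lambda$ gives

$$Z(I,\Lambda)\ge1\quad\text{whenever }\Lambda\subset I.\tag{2}$$

**Lemma 2.** *Fix the walls and labels. Let $I$ and $A$ be disjoint, with $\Lambda\subset I\cup A$. Let $S$ be a uniform random subset of $A$ of size $2s\ge4w$, and put $\rho=|A|/(2s)$. Then*

$$\ln Z(I\cup A,\Lambda)-\mathbf E\ln Z(I\cup S,\Lambda)\le K+w\ln(32\rho)+4w\rho .$$

*If $\Lambda\subset I$, the term $4w\rho$ can be omitted.*

Sampling as in [8] bounds $\mathbf EZ$, whereas we need $\mathbf E\ln Z$. We borrow the planting and resampling device from proofs of the spread lemma [1, 19].

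**Proof.** Write $\ell(v)=\ell_\Lambda(\theta_v)$, and let $\mathcal H$ denote entropy. Draw $v$ among the pivots with $B(v)\subset I\cup A$, with probability proportional to $e^{-\ell(v)}$. Then

$$\ln Z(I\cup A,\Lambda)=\mathcal H(v)-\mathbf E\,\ell(v).\tag{3}$$

Let $S_1,S_2$ be uniform $s$-subsets of $A$, independent of each other and of $v$. Complete $B(v)\cap A$ to an $s$-set $Y$ by adding random elements of $S_1\setminus B(v)$. Given $v$, the set $Y$ is uniform among the $s$-sets containing $B(v)\cap A$. These form a fraction at least $((s-w)/|A|)^w\ge(4\rho)^{-w}$ of all $s$-sets. So the mutual information of $v$ and $Y$ is at most $w\ln(4\rho)$.

Draw $v'$ from the conditional law of $v$ given $Y$, otherwise independently. It has the same law as $v$, and $B(v')\subset I\cup S_1\cup B(v)$. With $\mathcal F=(v,S_1,S_2,Y)$,

$$\mathcal H(v'\mid\mathcal F)=\mathcal H(v\mid Y)\ge\mathcal H(v)-w\ln(4\rho).$$

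Walk from $\theta_{v'}$ with initial set $B(v')\cap(I\cup S_1)$ and stopping set $I\cup S_2$. The resulting pivot $v''$ satisfies $B(v'')\subset I\cup S_1\cup S_2$ and $B(v')\subset B(v'')\cup B(v)$. Given $v''$ and $v$, there are thus at most $2^{2w}\cdot2^we^K$ possibilities for $v'$. Hence

$$\mathcal H(v''\mid\mathcal F)\ge\mathcal H(v)-K-w\ln(32\rho).\tag{4}$$

If $\Lambda\subset I$, then $\ell(v'')\le\ell(v')$. In general, $S_2$ is independent of $(v',S_1)$. For each $i\in A$ outside the initial set, reveal whether $i\in S_2$ only when the walk first touches $W_i$, breaking ties by index. At most $w$ answers are positive, because their walls have a common point. Each answer is therefore positive with conditional probability at least $(s-w)/|A|\ge1/(4\rho)$. So the expected number of answers is at most $4w\rho$, and

$$\mathbf E\,\ell(v'')\le\mathbf E\,\ell(v)+4w\rho.\tag{5}$$

The Gibbs variational inequality, applied conditionally on $\mathcal F$, gives

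$$\mathbf E\ln Z(I\cup S_1\cup S_2,\Lambda)\ge\mathcal H(v''\mid\mathcal F)-\mathbf E\,\ell(v'').$$

Adding random elements turns $S_1\cup S_2$ into a uniform $2s$-set and cannot decrease $Z$. Now combine (3)–(5). $\square$

**Proof of Theorem 2.** For an integer $\rho\ge2$ let $m_\nu=4w\rho^\nu$. Epoch $\nu\ge0$ consists of the steps $m_\nu<m\le m_{\nu+1}$. The first $4w$ steps and at most $1+\ln M/\ln\rho$ epochs cover $[M]$.

At step $m$ the learner takes a set $I$, specified below. It draws a pivot with $B(v)\subset I$ with probability proportional to $\exp(-\ell_{[m-1]}(\theta_v))$, and predicts $\operatorname{sgn}f(\theta_v,x_m)$. The weight of every erring pivot is then divided by $e$. Since $1-1/e\ge1/2$,

$$\epsilon_m\le2\,\mathbf E\big[\ln Z(I,[m-1])-\ln Z(I,[m])\big].\tag{6}$$

*Case $R<\max(5,K/w)$.* Ignore the unlabelled inputs. Take $\rho=\lceil2K/w\rceil$, and use $I=[m_\nu]$ throughout epoch $\nu$. Put $z_\nu=\mathbf E\ln Z([m_\nu],[m_\nu])$. Then $z_\nu\ge0$ by (2), and $z_0\le CK$ by counting pivots.

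By exchangeability, $[m_\nu]$ may be treated as a uniform subset of $[m_{\nu+1}]$. Lemma 2, with $A=\Lambda=[m_{\nu+1}]$, gives

$$\mathbf E\ln Z([m_\nu],[m_{\nu+1}])\ge z_{\nu+1}-CK.$$

By (6), epoch $\nu$ contributes at most $2(z_\nu-z_{\nu+1})+CK$. Thus $T(M)\le CK(1+\ln M/\ln\rho)$. This suffices, since here $\ln(2RK/w)\le C\ln\rho$.

*Case $R\ge\max(5,K/w)$.* Take $\rho=\lfloor(R-1)/2\rfloor$. Let $G^u$ index the first $u$ unlabelled inputs. Draw $u_\nu$ uniformly from $\{m_{\nu+1},\dots,2m_{\nu+1}-1\}$, and use $I=[m]\cup G^{u_\nu}$ in epoch $\nu$. These inputs are available by the choice of $\rho$.

Put $z_m(u)=\mathbf E\ln Z([m]\cup G^u,[m])$. This is nonnegative and nondecreasing in $u$. Before its label is revealed, $x_m$ is just one more unlabelled input, so (6) reads

$$\epsilon_m\le2\,\mathbf E[z_{m-1}(u_\nu)-z_m(u_\nu)]+2\,\mathbf E[z_{m-1}(u_\nu+1)-z_{m-1}(u_\nu)].$$

The last expectation equals $\big(z_{m-1}(2m_{\nu+1})-z_{m-1}(m_{\nu+1})\big)/m_{\nu+1}$. By the second part of Lemma 2, this is at most $CK/m_{\nu+1}$. These terms therefore contribute at most $CK$ per epoch.

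The other terms telescope within an epoch. At a change of epoch, the same lemma gives

$$\mathbf E[z_m(u_{\nu+1})-z_m(u_\nu)]\le z_m(2m_{\nu+2})-z_m(m_{\nu+1})\le K+w\ln(64\rho).$$

Counting pivots gives $z_{m_0}(u_0)\le CK+w\ln\rho$. Altogether,

$$T(M)\le(2w\ln\rho+CK)\Big(2+\frac{\ln M}{\ln\rho}\Big).$$

Again $\ln(2RK/w)\le C\ln\rho$, which completes the proof. $\square$

### 2.4 Lower bounds

Let a random parameter $\theta$ determine $\mu$ and $t$. Let $\chi_m\in\{0,1\}$ be determined by the information available just before $y_m$ is revealed, which may include extra information given to the learner. Suppose that, when $\chi_m=1$, both labels have conditional probability at least $1/3$. Put $\Phi_M=\mathbf E[\sum_{m\le M}\chi_m\mid\theta]$.

**Lemma 3.** *Suppose that $\mathbf E\Phi_M=O(\ln M)$ and $\liminf\Phi_M/\ln M\ge\phi$ almost surely. Then every learner has $\liminf T(M)/\ln M\ge\phi/3$ for almost every $\theta$.*

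**Proof.** Let $\Delta_M$ be the sum, over the steps $m\le M$ with $\chi_m=1$, of the error indicator minus its conditional mean. This is a martingale with $\mathbf E\Delta_M^2\le\mathbf E\Phi_M$. Given $\theta$, we have $T(M)\ge\Phi_M/3+\mathbf E[\Delta_M\mid\theta]$.

Along $M_n=\lceil e^{n^2}\rceil$, the second moments of $\mathbf E[\Delta_{M_n}\mid\theta]/n^2$ are summable, so these ratios tend to zero almost surely. Finally, $T$ is nondecreasing and $\ln M_{n+1}/\ln M_n\to1$. $\square$

The following case is standard (cf. [3]). Let $\mu$ be uniform on $p$ disjoint unit segments, and suppose that $H$ realises an arbitrary threshold on each. Choose the thresholds independently and uniformly. Unlabelled inputs carry no information about them, and each posterior is uniform on an interval.

Let $\chi_m=1$ if $x_m$ falls in the middle third of one of these intervals. Given $\theta$, the mean length of each interval is at most $2p/m$, and for almost every $\theta$ is asymptotic to it. So Lemma 3 applies with $\phi=2p/3$, and

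$$\kappa_R(H)\ge2p/9\quad\text{for every }R.\tag{7}$$

## 3 Main results: applications of the formalism

### 3.1 VC-bounds

The one-inclusion algorithm has $\epsilon_m\le d/m$, whence $\kappa_1\le d$. Conversely, for each $m\ge d\ge2$ and each learner, some $\mu$ and $t$ force $\epsilon_m\ge d/(Cm)$ [12]. Summation over $m$ is therefore essential in Theorems 1 and 2.

An additive term is also necessary. The uniform distribution on a shattered set forces $T(d)\ge d/C$.

### 3.2 Threshold multilayer perceptrons

Consider an MLP on $\mathbf R^n$, $n\ge2$, whose first hidden layer consists of $k$ fully connected linear threshold units. Thus $w_1=k(n+1)$. The later layers see only the outputs of these units. They may have any size and any activations, provided they can compute OR.

**Claim 1.** *For every such MLP and every $R\ge1$,*

$$w_1/18\le\kappa_R\le4w_1 .$$

*Moreover, any feedforward network of $U$ linear threshold units with $w$ weights has a learner with $R=1$ such that, for all $\mu$, $t$ and $M\ge4w$,*

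$$T(M)\le4w\ln(M/w)+4w\ln U.\tag{8}$$

In (8) the VC-dimension bound $O(w\ln U)$ of [6] is paid once. It no longer multiplies $\ln M$.

**Proof.** A threshold unit has VC-dimension at most its number of weights. Applying Theorem 1 to all units gives (8). Applying it to the first layer, with $\mathcal G$ the set of all Boolean functions of $k$ bits, gives $\kappa_R\le4w_1$.

For the lower bound use the curve $(u,u^2,\dots,u^n)$, as in [16]. On it, each unit can realise any union of $\lfloor n/2\rfloor$ intervals. Their OR realises independent thresholds on $p=k\lfloor n/2\rfloor\ge w_1/4$ disjoint segments. Now apply (7). $\square$

### 3.3 Digit reading networks

From now on connections may skip layers, and the output is the sign of an affine unit. We show that the second term in Theorem 2 is needed. The network is a variant of the bit extraction networks of [4, 15]. Its inputs point it to ever deeper blocks of digits of its weights.

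**Claim 2.** *Let $p,q,r\ge1$ and $b=qr$. There is a ReLU architecture, and also a tanh architecture, with at most $2p+Cq2^r$ weights, at most $Cq2^r$ units and depth at most $2q+2$, having the following property. For every $R$ and every learner, there are a target and a distribution with bounded density such that*

$$\liminf_{M\to\infty}\frac{T(M)}{\ln M}\ge\frac{pb}{6\ln(16Rb)} .$$

**Proof.** Take independent fair signs $\xi_{i,l}$ for $i\le p$ and $l\ge1$. They are the digits of the numbers $\theta_i=2\sum_l\xi_{i,l}3^{-l}$, which lie in a Cantor set in $[-1,1]$. For $i\le p$, $s\ge0$ and $j\le b$, the input of *type* $(i,s,j)$ is

$$\big(3^{bs}\mathbf e_i,\ a_{i,s},\ \mathbf e_j\big)\in\mathbf R^{p+1+b},\qquad a_{i,s}=2\sum_{l\le bs}\xi_{i,l}3^{bs-l}.$$

Its label will be $\xi_{i,bs+j}$.

*The network.* We first use linear gates and sign gates. A linear gate with weights $(\theta_1,\dots,\theta_p,-1)$ computes $v=3^{bs}\theta_i-a_{i,s}$, whose digits are $\xi_{i,bs+1},\xi_{i,bs+2},\dots$ Then $q$ stages follow.

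In each stage, $2^r-1$ sign gates compare the current $v$ with the midpoints of the gaps between the $2^r$ pieces of the Cantor set. Any function of the first $l\le r$ digits is an affine combination of $2^l-1$ of these gates. So one linear gate can remove the first $r$ digits, by subtracting such a function from $3^rv$, and pass the result to the next stage.

For each removed digit $\xi$, a further gate computes $\operatorname{sgn}(\xi+2u-2)$, where $u$ is the corresponding coordinate of $\mathbf e_j$. This equals $\xi$ if $u=1$, and $-1$ if $u=0$. The sum of these $b$ gates, plus $b-1$, is the required label.

Uniformly in $\theta$ and the type, all gate arguments are bounded, and those of the sign gates stay away from zero. Replace each linear gate by $v_+-(-v)_+$ or $\tanh(\delta v)/\delta$. Replace each sign gate by $(v/\delta+1)_+-(v/\delta-1)_+-1$ or $\tanh(v/\delta)$. For small $\delta$ the labels are unchanged, even if the input moves within a small ball of fixed radius. The stated size bounds hold.

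*The distribution.* Let $\lambda=16Rb$. Draw $i$ and $j$ uniformly, and draw $s$ with probability $(1-1/\lambda)\lambda^{-s}$. Add independent noise, uniform on the small ball. Tell the learner the type and noise of every input it sees.

Let $\chi_m=1$ if the type $(i,s,j)$ of $x_m$ has not been labelled before, and no input of a type $(i,s',j')$ with $s'>s$ has been seen. Everything observed is then independent of $\xi_{i,bs+j}$, so the label is a fair coin. The sequence $\chi_m$ depends only on the types, so $\Phi_M$ does not depend on $\theta$.

Fix a type and put $n_s=2pb\lambda^s$. With probability at least $1-1/e$, this type occurs among the first $n_s$ labelled inputs. The probability that the $Rn_s$ inputs seen by then include one with the same $i$ and a larger $s$ is at most $Rn_s\lambda^{-s-1}/p=1/8$. So each type with $n_s\le M$ contributes at least $1/2$ to $\Phi_M$, and

$$\liminf\frac{\Phi_M}{\ln M}\ge\frac{pb}{2\ln\lambda}.$$

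Also $\Phi_M\le pb\sum_s\min(1,M\lambda^{-s})=O(\ln M)$. Lemma 3 completes the proof. $\square$

### 3.4 ReLU and sigmoidal multilayer perceptrons

For $w\ge C$, consider two families of ReLU architectures with at most $w$ weights:

1. those of depth at most $L$, where $4\le L\le\sqrt w$;
2. those with at most $U$ units, where $C\le U\le w/C$.

Let $d$ be the largest VC-dimension in the family. Then $d=\Theta(wL\ln w)$ and $d=\Theta(wU)$, respectively [4]. The lower bounds also follow from Claim 2's construction, which shatters the $pb$ inputs with $s=0$.

**Claim 3.** *In either family, uniformly in $R\ge1$,*

$$\max\kappa_R=\Theta\Big(w+\frac d{\ln(2Rd/w)}\Big).$$

**Proof.** Conditions (a) and (b) are clear. For (c) we use the following consequence of [5]. The sign conditions of $s\ge w$ polynomials of degree at most $L$ in $w$ variables have in total at most $(8eLs/w)^w$ connected components. Being semialgebraic, these components are path connected.

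Fix $j\le w$ inputs to a network with $U$ units and depth $L$. Once the active units of the earlier layers are specified, the arguments of the next layer are at most $Uw$ polynomials in $\theta$ of degree at most $L$. So there are at most $\min\{2^{Uw},(8eLU)^{wL}\}$ activation patterns. For each pattern, the corresponding part of the set in (c) has at most $(8eLU)^w$ components. Hence we may take

$$K=Cw\min\{U,\ L\ln(2U)\}=O(d),$$

and Theorem 2 gives the upper bound.

For the lower bound, apply Claim 2 with $p=\lfloor w/4\rfloor$. In the first family take $q=\lfloor(L-2)/2\rfloor$ and the largest admissible $r$, which is $\Theta(\ln w)$. In the second take $r=1$ and $q=\Theta(U)$. In both cases $pb=\Theta(d)$, which gives the second term.

Finally, a single affine unit on the inputs $(\mathbf e_i,u)$, $u\in[0,1]$, realises $w-2$ independent thresholds. So (7) gives the first term. $\square$

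Thus, at a fixed depth of at least 4, threshold and ReLU networks both reach VC-dimension $\Theta(w\ln w)$, yet their worst case $\kappa_1$ differs. It is $\Theta(w)$ for the former and $\Theta(w\ln w/\ln\ln w)$ for the latter.

**Corollary.** *Consider any MLP with $w$ weights whose activations are locally Lipschitz and definable in an o-minimal expansion of the real field. This includes ReLU, logistic and tanh units. Then*

$$\lim_{R\to\infty}\kappa_R\le2w .$$

*On the other hand, there are tanh networks with at most $w$ weights and $\kappa_1=\Omega(w^2/\ln w)$.*

**Proof.** The members of a definable family have boundedly many connected components, each path connected [9]. So (c) holds for some finite $K$, and Theorem 2 applies. For the second statement, use Claim 2 with $r=1$ and with $p$ and $q$ proportional to $w$. $\square$

For sigmoidal networks with few unlabelled inputs, the exact order remains open. There the bound $K=O(w^2U^2)$ of [14] leaves a gap between Theorem 2 and Claim 2, as it does for the VC-dimension itself.
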